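# A Pythagorean Theorem for Information Projections Under Martingale and Conditional Marginal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Pythagorean theorem of Csiszár and Matúš deals with finitely many moment constraints. It is extended here to constraints imposed along a filtration, over an infinite horizon, with infinitely many of them acting at the same instant. Two settings are covered. In continuous time, the jump compensator of one process is prescribed, and any number of continuous semimartingales and finitely many arbitrary ones are required to be martingales or σ-martingales. In discrete time, two conditional marginals and finitely many conditional moments are prescribed at each step, assuming that the conditional reference law of the two marginal variables is dominated by a product measure. The divergence of the family from the reference measure must be finite. No exponential moments, constraint qualification or existence of a minimizer are assumed. For arbitrary semimartingale constraints, the error in the identity at a measure of finite divergence is expressed by a compensator. Finitely many unconditional moment constraints can be added in the two settings if they have all exponential moments, or if time is discrete and the horizon finite. In general, a single one can destroy the identity.

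**Index Terms**—Exponential family, generalized I-projection, Kullback–Leibler divergence, marginal constraint, Pythagorean identity, σ-martingale.

## I. INTRODUCTION

The I-divergence $D(P\|Q)$ of two probability measures (PMs) equals $\int\ln(dP/dQ)\,dP$ when $P\ll Q$, and $+\infty$ otherwise. Its infimum over $P$ in a set $\mathcal L$ is written $D(\mathcal L\|Q)$, and $\mathrm{cl}_I(\mathcal L)=\{R: D(\mathcal L\|R)=0\}$.

### A. Information Projections

If $\mathcal L$ is convex and $D(\mathcal L\|Q)<\infty$, a theorem of Topsøe [23], see also [9, Theorem 1], provides a unique PM $R$ with

$$D(P\|Q)\ge D(P\|R)+D(\mathcal L\|Q),\qquad P\in\mathcal L. \tag{1}$$

This is the *generalized I-projection* of $Q$ to $\mathcal L$. It need not lie in $\mathcal L$, but minimizing sequences satisfy $D(P_n\|R)\to0$ and hence converge to $R$ in variation.

The main theorem of Csiszár and Matúš [9, Theorem 3] concerns the family $\mathcal L$ of PMs on $\mathbb R^d$ with a given mean, and the extension $\mathrm{ext}(\mathcal E)$ of an exponential family. If their divergence is finite, then $\mathrm{cl}_I(\mathcal L)\cap\mathrm{ext}(\mathcal E)$ is a singleton $\{R\}$, and (1) is an equality for all $Q\in\mathrm{ext}(\mathcal E)$.

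With infinitely many constraints, equality can fail. Theorem 2 below shows that it survives, again under a finiteness assumption, in the two settings described in the abstract. These include conditional moment models, martingale measures, and couplings of processes with given transition laws. The theorem of [9] is the case of one time step without marginal constraints.

### B. Structure of the Paper

Section II introduces the families and the extension. Section III contains the two main tools. The first represents a function as the terminal value of a stochastic integral, and the second shows that this integral has no drift. Section IV proves the identity, first with a correction term for arbitrary constraints and then without it. Section V gives two counterexamples, and Section VI treats additional moment constraints. One proof is deferred to Appendix A. Appendix B states the quoted facts (F1)–(F5).

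### C. Previous Results

The identity for true projections under finitely many constraints, and the possibility of its failure under infinitely many, go back to Csiszár [7]. The theorem of [9] was later carried over to convex integral functionals [10] and to matrix algebras [24], in both cases with finitely many constraints. Léonard [18] represents generalized projections under infinitely many constraints, assuming Orlicz space integrability. For two marginals alone and a reference measure equivalent to their product, the identity is known, see [20].

In mathematical finance, the identity corresponds to the martingale property of the optimal wealth for exponential utility. Following Delbaen *et al.* [12], Kabanov and Stricker [17] proved this property for finitely many locally bounded processes that admit an equivalent local martingale measure of finite divergence. Unbounded processes, still finitely many, are studied in [4] and [3] under additional integrability or density hypotheses. With infinitely many processes a further obstacle appears, because a limit of martingale integrals can have a drift [11]. Proposition 2 overcomes this obstacle for the integral that represents the projection.

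Several ingredients are borrowed. The separation argument of Lemma 1 is in the spirit of [7]. Passing to limits of integrals by maximal inequalities is familiar from arbitrage theory [13]. Controlling the integral by the logarithm of the density process is close to the method of [17]. Lemma 2 is a relative version of Mémin's closedness theorem [19]. Lemma 3 combines arguments of Borwein and Lewis [5], Rüschendorf and Thomsen [21], and Simons [22].

## II. MARTINGALE FAMILIES AND THEIR EXPONENTIAL EXTENSIONS

Fix a probability space $(\Omega,\mathcal F,\mu)$ and a right-continuous filtration $(\mathcal F_t)_{t\ge0}$ that generates $\mathcal F$, completed as usual. From now on, all PMs on $\Omega$ are dominated by $\mu$. The variation norm is $\|\cdot\|$, and $K\cdot X$ is the stochastic integral of a predictable process $K$.

The *statistics* are any collection of real semimartingales $S^i$, $i\in I$, with $S^i_0=0$. A semimartingale $X$ with $X_0=0$ is a *σ-martingale* if, for some predictable $K$ with values in $(0,1]$, the process $K\cdot X$ is a martingale whose maximal function is integrable. In discrete time this means that its increments are conditionally integrable with conditional mean zero. Let $\mathcal M$ be the set of PMs under which every statistic is a σ-martingale. It is convex, since the minimum of two multipliers $K$ serves for a mixture of two PMs.

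A *martingale family* is a convex set $\mathcal L\subseteq\mathcal M$ such that

$$P\in\mathcal L,\quad P'\in\mathcal M,\quad c^{-1}P\le P'\le cP\ \text{ for some }c\ge1\quad\Longrightarrow\quad P'\in\mathcal L. \tag{2}$$

One example is $\mathcal M$. By (F3), another is the set of those $P\in\mathcal M$ under which some chosen statistics are true martingales. If $\mathcal L$ is a martingale family, so is
$$\mathcal L_Q=\{P\in\mathcal L: D(P\|Q)<\infty\}.$$

Every linear family $\{P\ll\mu: E_Pf_i=a_i,\ i\in I\}$ arises as $\mathcal M$. To see this, take $\mathcal F_t$ trivial for $t<1$, $\mathcal F_1=\mathcal F$, and $S^i_t=(f_i-a_i)1_{\{t\ge1\}}$. We call this the *one-step model*.

The main theorem concerns two types of statistics.

**Type A.** The statistics form three groups, any of which may be absent.

1. Any number of continuous semimartingales.
2. The processes
$$S^\varphi_t=\sum_{0<s\le t}\varphi(\Delta Y_s)-\int_{(0,t]\times\mathbb R^k}\varphi(y)\,\nu(ds,dy)$$
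for all bounded Borel $\varphi$ vanishing near $0$. Here $Y$ is an adapted càdlàg process in $\mathbb R^k$. The predictable random measure $\nu$ lives on $(0,\infty)\times(\mathbb R^k\setminus\{0\})$, is finite on the sets $(0,t]\times\{|y|>\delta\}$, and satisfies $\bar\nu_t:=\nu(\{t\}\times\mathbb R^k)\le1$.
3. Arbitrary semimartingales, of which only finitely many are nonzero on each bounded time interval.

The second group prescribes $\nu$ as the compensator of the jumps of $Y$. The third group may jump together with $Y$ and is subject to no integrability condition.

**Type B.** Here $\Omega=\prod_{t\ge1}\Omega_t$ is a product of standard Borel spaces, and $\mathcal F_t$ is generated by the first $\lfloor t\rfloor$ coordinates. The conditional law under $P$ of $\omega_t$ given the history $h=(\omega_1,\dots,\omega_{t-1})$ is denoted by $P_t(h,\cdot)$.

For each $t$ there are measurable maps $y_t,z_t$ from $\Omega_t$ to standard Borel spaces, probability kernels $\alpha_t(h,\cdot)$, $\beta_t(h,\cdot)$ on these spaces, and a measurable $f_t(h,\omega_t)\in\mathbb R^{d_t}$. Each statistic makes a single jump, at an integer time $t$. The jumps are
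$$\varphi(y_t)-\int\varphi\,d\alpha_t(h,\cdot),\qquad \psi(z_t)-\int\psi\,d\beta_t(h,\cdot)$$
for bounded measurable $\varphi,\psi$, and the coordinates of $f_t$. Thus $P\in\mathcal M$ means that, for $P$-a.e. $h$, the PM $P_t(h,\cdot)$ has marginals $\alpha_t(h,\cdot)$ and $\beta_t(h,\cdot)$ and gives $f_t(h,\cdot)$ mean zero.

It is assumed that, for each $t$ and $\mu$-a.e. $h$, the law of $(y_t,z_t)$ under $\mu_t(h,\cdot)$ is dominated by a product of two PMs. This is automatic if $z_t$ has countable range, in particular if only one marginal is prescribed.

We return to general statistics. An *elementary integral* is a finite sum $\sum H^i\cdot S^i$ with bounded predictable $H^i$. A *$Q$-integral* is a limit of elementary integrals in the semimartingale topology of $Q$, see (F1). For finite $I$, the $Q$-integrals are exactly the usual vector stochastic integrals [19].

Let $\mathcal L$ be a martingale family with $D(\mathcal L\|\mu)<\infty$. The *exponential extension* $\mathrm{ext}_{\mathcal L}(\mu)$ consists of the PMs $Q$ for which a number $c$ and a $Q$-integral $G$ exist such that:

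- (a) $G_\infty=\lim_{t\to\infty}G_t$ exists and $\ln(dQ/d\mu)=c+G_\infty$, $Q$-a.s.;
- (b) every $P\in\mathcal L_\mu\cup\mathcal L_Q$ is dominated by $Q$ and makes $G$ a uniformly integrable martingale.

It contains $\mu$. Its *components* are its classes of mutually equivalent PMs. Let $\Omega_{\mathcal L}$ be the smallest set, up to $\mu$-null sets, that carries every PM in $\mathcal L_\mu$. By (b), every member of the extension dominates the restriction of $\mu$ to $\Omega_{\mathcal L}$.

*Remark 1:* Unlike the extension in [9], this one depends on $\mathcal L$ through (b). Example 1 shows that the martingale requirement in (b) cannot be omitted. Corollary 1 shows that, among PMs equivalent to the projection, it excludes only those that must be excluded.

## III. AUXILIARY RESULTS

**Lemma 1:** Let $\mathcal L$ be a martingale family, and let $g$ be integrable with nonnegative mean under every member of $\mathcal L$. For $P\in\mathcal L$ and $\delta>0$ there exist an elementary integral $G$, constant after some fixed time, and a function $u\ge0$ with
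$$E_P\sup_t|G_t|<\infty,\qquad E_P|g-G_\infty-u|\le\delta.$$

*Proof:* Let $V$ be the linear space of terminal values of elementary integrals that are constant after a fixed time and have $P$-integrable maximal function. Its elements have $P$-mean zero by (F3).

Suppose that $g$ is outside the closure of the cone $V+L^1_+(P)$ in $L^1(P)$. Separation gives a bounded $\psi\ge0$, orthogonal to $V$, with $E_P\psi g<0$. After adding a small positive constant and normalizing, $\psi$ is bounded away from zero and $P'=\psi P$ is a PM.

Let $K$ be a multiplier for $S^i$ under $P$. For $s<t$ and $B\in\mathcal F_s$, the function $1_B[(K\cdot S^i)_t-(K\cdot S^i)_s]$ is in $V$. Hence $K\cdot S^i$ is a $P'$-martingale, with integrable maximal function. Thus $P'\in\mathcal M$, and $P'\in\mathcal L$ by (2). This contradicts $E_{P'}g<0$. ∎

We shall often use that $\|P_n-R\|\to0$ and $P_n(B_n)\to0$ imply $R(B_n)\to0$.

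**Proposition 1:** Let $\mathcal L$ and $g$ be as in Lemma 1, and let the PM $R$ dominate all members of $\mathcal L$. Suppose that $P_n\in\mathcal L$ satisfy
$$\|P_n-R\|\to0,\qquad \varepsilon_n:=E_{P_n}g\to0.$$
Then there is an $R$-integral $G$ with $G_\infty=g$, $R$-a.s., such that for every $P\in\mathcal L$ the process

$$E_P[g\mid\mathcal F_t]-G_t \tag{3}$$

is a nonnegative $P$-supermartingale. For each $t$, $E_{P_n}[g\mid\mathcal F_t]\to G_t$ in $R$-probability.

*Proof:* Fix $P_0=P\in\mathcal L$ and write $E_m$ for $E_{P_m}$. Lemma 1, applied to the average of $P_0,\dots,P_n$, gives elementary integrals $G^n$ and functions $u_n\ge0$ such that, for $0\le m\le n$, the process $G^n$ is a uniformly integrable $P_m$-martingale and

$$E_m|g-G^n_\infty-u_n|\le 1/n. \tag{4}$$

For $1\le m\le n$ it follows that $E_mu_n\le\varepsilon_m+1/n$, and then

$$E_m|g-G^n_\infty|\le\varepsilon_m+2/n. \tag{5}$$

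By (F2), for $n,l\ge m$ and predictable $|K|\le1$,
$$R\Big(\sup_t|(K\cdot(G^n-G^l))_t|>\delta\Big)\le\|R-P_m\|+\frac{c_0}{\delta}\Big(2\varepsilon_m+\frac4m\Big).$$
The right-hand side tends to zero as $m\to\infty$. By (F1), $G^n$ converges to an $R$-integral $G$. The choice $K=1$ shows that the convergence is uniform on $[0,\infty)$ in $R$-probability. Hence $G_\infty$ exists, and it equals $g$ by (5) with $m=n$.

Fix $m\ge0$. By (4) and $P_m\ll R$, the nonnegative martingales $E_m[u_n\mid\mathcal F_t]$ converge in $P_m$-probability, for each $t$, to $E_m[g\mid\mathcal F_t]-G_t$. By Fatou's lemma, the limit is a nonnegative supermartingale. For $m\ge1$ its mean is at most $\varepsilon_m$, because $G_0=0$. This proves the last assertion. That assertion determines $G$ in terms of $P_1,P_2,\dots$, so $G$ does not depend on the choice of $P_0$. ∎

The Doob–Meyer decomposition of (3) shows that, under $P\in\mathcal L$,

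$$G-A^P\ \text{is a local martingale},\qquad E_PA^P_\infty\le E_Pg, \tag{6}$$

for a predictable increasing process $A^P$ with $A^P_0=0$.

**Proposition 2:** In the situation of Proposition 1, let $P\in\mathcal M$ and $P\ll R$.

i) For statistics of type A, $G$ is a σ-martingale under $P$.

ii) For statistics of type B, if $E_PG_t^-<\infty$ for an integer $t\ge1$, then $\Delta G_t$ is conditionally $P$-integrable given $\mathcal F_{t-1}$, with conditional mean zero.

The proof is in Appendix A.

*Remark 2:* Proposition 2 is false for general $R$-integrals. When a nonatomic marginal is prescribed in the one-step model, the constant $1$ is a limit in probability of bounded centered functions of the marginal variable. The proof therefore finds a drift of $G$ that is common to all $P$, and then uses $\varepsilon_n\to0$ to show that this drift vanishes.

## IV. PYTHAGOREAN THEOREM FOR MARTINGALE FAMILIES

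In this section $\mathcal L$ is a martingale family with $J=D(\mathcal L\|\mu)<\infty$, and $R$ is the generalized I-projection of $\mu$ to $\mathcal L$. Let $r=dR/d\mu$, and let $r_t$ be the càdlàg version of $E_\mu[r\mid\mathcal F_t]$. The first theorem places no restriction on the statistics.

**Theorem 1:** There exists an $R$-integral $G$ such that, $R$-a.s.,

$$\ln r=J+G_\infty,\qquad G_t\ge\ln r_t-J\quad\text{for all }t. \tag{7}$$

Under every $P\in\mathcal L_\mu$, $G$ is a submartingale of class (D), and its compensator $A^P$ satisfies

$$D(P\|\mu)=D(P\|R)+J+E_PA^P_\infty. \tag{8}$$

*Proof:* Put $g=\ln r-J$. For $P\in\mathcal L_\mu$, inequality (1) gives $D(P\|R)<\infty$. Hence $P\ll R$, the function $g$ is $P$-integrable, and

$$E_Pg=D(P\|\mu)-D(P\|R)-J\ge0. \tag{9}$$

These means tend to zero along a minimizing sequence $P_n$. Proposition 1, applied to $\mathcal L_\mu$, gives $G$ with $G_\infty=g$.

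Let $p_n=dP_n/d\mu$ and $p_{n,t}=E_\mu[p_n\mid\mathcal F_t]$. Since $E_{P_n}[p_{n,t}/p_n\mid\mathcal F_t]\le1$, Jensen's inequality gives, $P_n$-a.s.,
$$E_{P_n}[g\mid\mathcal F_t]\ge\ln p_{n,t}-J-E_{P_n}[\ln(p_n/r)\mid\mathcal F_t].$$
Here $p_{n,t}\to r_t$ in $L^1(\mu)$, and
$$E_{P_n}|\ln(p_n/r)|\le D(P_n\|R)+\|P_n-R\|\to0.$$
Passing to the limit in $R$-probability proves the inequality in (7) for each $t$. By right continuity it holds for all $t$ simultaneously.

Let $W=\sup_t(\ln r_t)^-$. Stopping when $r_t$ first falls below $e^{-s}$ shows that $R(W>s)\le e^{-s}$. Hence $E_Re^{W/2}\le2$, and the variational inequality for divergence yields

$$G\ge-J-W,\qquad E_PW\le2D(P\|R)+2\ln2\quad\text{for every }P\ll R. \tag{10}$$

For $P\in\mathcal L_\mu$, the process $G$ is a submartingale by (3). It lies between the integrable function $-J-W$ and the martingale $E_P[g\mid\mathcal F_t]$, so it is of class (D). Therefore $E_PG_\infty=E_PA^P_\infty$, and (9) becomes (8). ∎

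The following is the main result.

**Theorem 2:** Let the statistics be of type A or B, and let $\mathcal L$ be a martingale family with $D(\mathcal L\|\mu)<\infty$. Then $\mathrm{cl}_I(\mathcal L)\cap\mathrm{ext}_{\mathcal L}(\mu)=\{R\}$, and

$$D(P\|Q)=D(P\|R)+D(\mathcal L\|Q),\qquad P\in\mathcal L,\quad Q\in\mathrm{ext}_{\mathcal L}(\mu). \tag{11}$$

No other PM satisfies (11) in place of $R$. Moreover, $R$ lies in the component whose members are equivalent to the restriction of $\mu$ to $\Omega_{\mathcal L}$.

*Remark 3:* Infinite values are allowed in (11), so $\mathcal L_\mu=\mathcal L_R$ is part of the assertion. The PM $R$ need not belong to $\mathcal M$, and $\mathcal L$ need not contain a PM equivalent to $\mu$.

*Proof of Theorem 2:* Take $G$ from Theorem 1, and any $P\in\mathcal M$ with $D(P\|R)<\infty$. By (10), $G$ is bounded below by a $P$-integrable function. By Proposition 2 it is a σ-martingale under $P$. By (F3), $G_\infty$ is integrable and
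$$G_t\ge E_P[G_\infty\mid\mathcal F_t],\qquad E_PG_\infty\le E_PG_t\le0.$$
Integrating $\ln(dP/d\mu)=\ln(dP/dR)+J+G_\infty$ gives

$$D(P\|\mu)\le D(P\|R)+J,\qquad P\in\mathcal M, \tag{12}$$

the case $D(P\|R)=\infty$ being trivial.

For $P\in\mathcal L$, the reverse inequality is (1). This proves (11) for $Q=\mu$, and $\mathcal L_R=\mathcal L_\mu$. For $P$ in this set, $E_PG_\infty=0$, and therefore $G_t=E_P[G_\infty\mid\mathcal F_t]$. Thus $R$ satisfies (a) and (b), so it belongs to $\mathrm{ext}_{\mathcal L}(\mu)$. It belongs to $\mathrm{cl}_I(\mathcal L)$ by (1).

Let $Q\in\mathrm{ext}_{\mathcal L}(\mu)$, with constant $c$ in (a). For $P\in\mathcal L_\mu\cup\mathcal L_Q$, the function $\ln(dQ/d\mu)$ is $P$-integrable with mean $c$, by (b). Hence $D(P\|\mu)=D(P\|Q)+c$. For the other $P\in\mathcal L$, both sides are infinite. It follows that $D(\mathcal L\|Q)=J-c$, and (11) holds for $Q$.

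If $R'$ is in the intersection, (11) with $Q=R'$ gives $D(P\|R')=D(P\|R)$ on $\mathcal L$. A minimizing sequence then converges in variation to both PMs, so $R'=R$. Likewise, any PM that satisfies (11) in place of $R$ is the limit of a minimizing sequence, and so equals $R$.

Finally, $\{r>0\}$ carries all PMs in $\mathcal L_\mu$, so it contains $\Omega_{\mathcal L}$. Conversely, $R(\Omega_{\mathcal L})=1$ because $R$ is a variation limit of such PMs. ∎

**Corollary 1:** Under the assumptions of Theorem 2, $R$ is the generalized I-projection to $\mathcal L$ of every $Q\in\mathrm{ext}_{\mathcal L}(\mu)$. For every $P\in\mathcal L_\mu$, it is the unique minimizer of $D(P\|Q)$ over $Q\in\mathrm{ext}_{\mathcal L}(\mu)$. Conversely, if $Q$ is equivalent to $R$, has $D(\mathcal L\|Q)<\infty$, and has generalized I-projection $R$, then $Q\in\mathrm{ext}_{\mathcal L}(\mu)$.

*Proof:* The first assertion is read off from (11). Lower semicontinuity gives $D(\mathcal L\|Q)\ge D(R\|Q)$, so $D(P\|Q)\ge D(P\|R)+D(R\|Q)$. This proves the second.

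For the converse, apply Theorems 1 and 2 with $Q$ in place of $\mu$, to the members of $\mathcal L$ dominated by $Q$. The type of the statistics is unchanged. We obtain $\mathcal L_Q=\mathcal L_R$ and $\ln(dR/dQ)=J'+G'_\infty$, where the $R$-integral $G'$ is a uniformly integrable martingale under all $P\in\mathcal L_R$. Then $J-J'$ and $G-G'$ satisfy (a) and (b) for $Q$. ∎

**Corollary 2:** Theorem 2 contains [9, Theorem 3].

*Proof:* Normalize the measure $\mu$ on $\mathbb R^d$ that generates $\mathcal E$. Take the one-step model with $S_1=x-a$, which is of type A, and let $\mathcal L=\mathcal M$. PMs not dominated by $\mu$ make both sides of (11) infinite and can be ignored. Let $F$ be the face of the convex core of $\mu$ that contains $a$ in its relative interior. We use (F5) throughout.

Every $P\in\mathcal L$ is carried by $\mathrm{cl}(F)$. If $B\subseteq\mathrm{cl}(F)$ is bounded and $\mu(B)>0$, then $\mu(\cdot\mid B)$ has its mean in $F$. Some mixture of it, with positive weight, and a PM of bounded density has mean $a$. Hence $J<\infty$ and $\Omega_{\mathcal L}=\mathrm{cl}(F)$.

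Integrals in this model have terminal values $\langle\vartheta,x-a\rangle$. So $R$ belongs to the component of $\mathrm{ext}(\mathcal E)$ indexed by $F$. Members of components indexed by faces containing $a$ satisfy (a) and (b), and Theorem 2 applies to them. Members $Q$ of the other components have $D(\mathcal L\|Q)=\infty$. They satisfy (11) trivially and lie outside $\mathrm{cl}_I(\mathcal L)$. ∎

## V. EXAMPLES

*Example 1:* Under $\mu$, let $\xi$ be a fair bit that generates $\mathcal F_0$, and let the only statistic be an independent simple random walk $S$. Put $\mathcal L=\mathcal M$, and let $\tau$ be the first time that $S=1$. The integral $G_t=\xi S_{t\wedge\tau}$ has $G_\infty=\xi$. Thus the PM $Q$ with density proportional to $e^\xi$ satisfies (a). Both $Q$ and $\mu$ belong to $\mathcal L$. Without the martingale requirement in (b), the intersection in Theorem 2 would not be a singleton.

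*Example 2:* Let $\Omega$ consist of the triples $(\xi,\tau,\eta)$ with $\xi,\eta\in\{0,1\}$ and $\tau\in\{1,2,\dots\}$. Give a triple the $\mu$-mass $\frac14 3^{-\tau}$ if $\xi=0$ and $\frac34 3^{-\tau}$ if $\xi=1$. For integers $t\ge0$, put
$$Z_t=2^t\ \text{ if }t<\tau,\qquad Z_t=\eta\,2^{\tau-1}\ \text{ if }t\ge\tau.$$
The filtration is generated by $\xi$ and $Z$, and the only statistic is $Z-1$. Under $\mu$, until time $\tau$, the process $Z$ doubles, freezes or drops to zero with equal probabilities. It is a martingale independent of $\xi$, and $E_\mu Z_\infty=\sum_n3^{-n}2^{n-1}=1$.

Add one moment constraint:
$$\mathcal L'=\{P\in\mathcal M: E_P(Z_\infty-2\xi)=0\}.$$
By (F3), $E_PZ_\infty\le1$ on $\mathcal M$. Hence $P(\xi=1)\le\frac12$ on $\mathcal L'$, and data processing gives $D(P\|\mu)\ge\frac12\ln\frac43$. This bound is attained by the PM $R\in\mathcal L'$ with density $2$ on $\{\xi=0\}$ and $\frac23$ on $\{\xi=1\}$. So $R$ is the I-projection of $\mu$ to $\mathcal L'$.

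Let $P(0,n,0)=2^{-n}$, $n\ge1$. Then $P\in\mathcal L'$ and $D(P\|R)<\infty$, but
$$D(P\|\mu)-D(P\|R)=\ln2>\tfrac12\ln\tfrac43=D(\mathcal L'\|\mu).$$
Thus one unconditional moment constraint can destroy the identity.

The set $\mathcal L'$ is also the linear family defined by the countably many functions $Z_\infty-2\xi$ and $1_B(Z_t-Z_{t-1})$, $B\in\mathcal F_{t-1}$. Placing these in the one-step model shows that Theorem 2 fails for unrestricted statistics, and that the last term in (8) can be positive.

## VI. ADDITIONAL MOMENT CONSTRAINTS

Prescribed transition laws are combined with unconditional moments, for instance, in the principle of maximum causal entropy [25]. The next theorem gives two conditions, each of which rules out the behavior of Example 2.

**Theorem 3:** Let the statistics be of type A or B, let $\mathcal L$ be a martingale family, and let $f:\Omega\to\mathbb R^m$ be measurable. Put $\mathcal L'=\{P\in\mathcal L: E_Pf=a\}$, and suppose that $J=D(\mathcal L'\|\mu)<\infty$. The generalized I-projection $R$ of $\mu$ to $\mathcal L'$ satisfies

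$$\ln(dR/d\mu)=J+\langle\vartheta,f-a\rangle+G_\infty,\qquad R\text{-a.s.}, \tag{13}$$

for some $\vartheta\in\mathbb R^m$ and some $R$-integral $G$. The identity
$$D(P\|\mu)=D(P\|R)+J,\qquad P\in\mathcal L',$$
holds in each of the following cases:

i) $\int e^{\langle\theta,f\rangle}d\mu<\infty$ for all $\theta\in\mathbb R^m$;

ii) the statistics are of type B and none jumps after some integer time $T$.

*Proof:* The means $E_Pf$, for those $P\in\mathcal L_\mu$ that integrate $f$, form a convex set. Let $F$ be its face that contains $a$ in its relative interior, and let $\mathcal N$ consist of those $P$ whose mean lies in $F$.

The convex set $\mathcal N$ is a martingale family. Indeed, let $P\in\mathcal N$ and let $P'$ be as in (2). Then $P''=(2cP-P')/(2c-1)$ belongs to $\mathcal M$ and lies between $P/2$ and $2P$. Thus $P'$ and $P''$ are in $\mathcal L_\mu$ and integrate $f$. As $P$ is a proper mixture of them and $F$ is a face, $P'\in\mathcal N$.

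The function $b\mapsto\inf\{D(P\|\mu): P\in\mathcal N,\ E_Pf=b\}$ is finite and convex on $F$, so it has a subgradient $\vartheta$ at $a$. Therefore
$$\Phi(P):=D(P\|\mu)-\langle\vartheta,E_Pf-a\rangle\ge J,\qquad P\in\mathcal N.$$
Take a minimizing sequence $P_n$ in $\mathcal L'_\mu\subseteq\mathcal N$, and $t_n\downarrow0$ with $(\Phi(P_n)-J)/t_n\to0$. For $P\in\mathcal N$ put $\bar P_n=(1-t_n)P_n+t_nP$. Then
$$(1-t_n)\Phi(P_n)+t_n\Phi(P)=\Phi(\bar P_n)+(1-t_n)D(P_n\|\bar P_n)+t_nD(P\|\bar P_n)\ge J+t_nD(P\|\bar P_n).$$
Subtract $J$ and divide by $t_n$. Since $\bar P_n\to R$ in variation, lower semicontinuity gives $\Phi(P)\ge J+D(P\|R)$. Proposition 1 now applies to $\mathcal N$ and $g=\ln(dR/d\mu)-J-\langle\vartheta,f-a\rangle$. It yields (13).

In view of (1), it remains to prove $D(P\|\mu)\le D(P\|R)+J$ for $P\in\mathcal L'$ with $D(P\|R)<\infty$.

In case i), let $Q$ be the PM with $\mu$-density $e^{\langle\vartheta,f-a\rangle-\lambda}$, where $\lambda$ normalizes. On $\mathcal N$ we have $D(\cdot\|Q)=\Phi+\lambda$. So $D(\mathcal N\|Q)=J+\lambda$, and $R$ is the generalized I-projection of $Q$ to $\mathcal N$. On $\mathcal L'$ we have $D(\cdot\|Q)=D(\cdot\|\mu)+\lambda$. The claim is now (12), applied to $\mathcal N$ and $Q$.

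In case ii), the negative part of $\ln(dR/d\mu)=\ln(dP/d\mu)-\ln(dP/dR)$ is $P$-integrable. By (13), so is $G_T^-=G_\infty^-$. Whenever $G_t^-$ is integrable, Proposition 2 ii) gives $G_{t-1}^-\le E_P[G_t^-\mid\mathcal F_{t-1}]$. By backward induction, $G$ is a σ-martingale bounded below by an integrable function. Hence $E_PG_T\le0$ by (F3), and integrating (13) proves the claim. ∎

## APPENDIX A

This appendix proves Proposition 2. Each part needs one lemma.

**Lemma 2:** Let $\mathcal X$ be a closed linear space of $R$-semimartingales that is stable under integration of bounded predictable processes. Let $S$ be an $\mathbb R^d$-valued semimartingale. Suppose that $G$ is a limit of processes $X+H\cdot S$ with $X\in\mathcal X$ and $H$ bounded predictable. Then $\Omega\times[0,\infty)$ has a countable predictable partition such that, for each cell $\Gamma$, the process $1_\Gamma\cdot G$ is itself of this form.

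*Proof:* Let $d=1$. Choose $G^n=X^n+H^n\cdot S\to G$ with $\|2^n(G^{n+1}-G^n)\|_R\le2^{-n}$, in the notation of (F1). Put
$$\Gamma_n=\{|H^{n+1}-H^n|>2^{-n}\}.$$
For predictable $\Gamma\subseteq\Gamma_n$, the process $2^{-n}1_\Gamma/(H^{n+1}-H^n)$ is bounded by $1$. Integrating it against $2^n(G^{n+1}-G^n)$ shows that $1_\Gamma\cdot S$ is within distance $2^{-n}$ of $\mathcal X$.

For each $l$, the set $\Gamma_\infty=\limsup\Gamma_n$ is a disjoint union of predictable subsets of the $\Gamma_n$, $n\ge l$. By dominated convergence, $1_{\Gamma_\infty}\cdot S$ is within $2^{1-l}$ of $\mathcal X$. It therefore belongs to $\mathcal X$. Then so do $1_{\Gamma_\infty}\cdot G^n$ and their limit $1_{\Gamma_\infty}\cdot G$.

Outside $\Gamma_\infty$, the sequence $H^n$ converges pointwise to a finite limit $H$. Split this complement according to the integer part of $\sup_n|H^n|$. On each resulting cell $\Gamma$, dominated convergence gives $(1_\Gamma H^n)\cdot S\to(1_\Gamma H)\cdot S$. Hence $1_\Gamma\cdot G-(1_\Gamma H)\cdot S\in\mathcal X$.

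For $d>1$, apply this to the last coordinate of $S$ and to the closure of the space formed from $\mathcal X$ and the other coordinates. Then refine the partition by induction. ∎

*Proof of Proposition 2 i):* The statistics of the first two groups have bounded jumps. Stopped when their modulus exceeds a constant, they are bounded martingales under each $P_n$, and hence under the variation limit $R$. Let $\mathcal U$ be the set of PMs dominated by $R$ under which these statistics are local martingales. It contains $R$, $P$ and all $P_n$. Call a process *universal* if it is a local martingale under every member of $\mathcal U$.

Let $\mathcal X$ be the closure under $R$ of the elementary integrals of the first two groups. Apply Lemma 2 on each time interval $(j-1,j]$. We obtain a countable predictable partition such that, on each cell $\Gamma$,

$$1_\Gamma\cdot G=X+H\cdot S,\qquad X\in\mathcal X, \tag{14}$$

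where $H$ is bounded and $S$ is a finite vector from the third group. By (F3), it suffices to show that $1_\Gamma\cdot G$ is a σ-martingale under $P$.

*Step 1: Common compensators.* Call $V(\omega,s,y)$ a *predictable function* if it is measurable for the product of the predictable and Borel σ-algebras. Suppose that $V\ge0$ and that $V(s,\Delta Y_s)$ is nonzero only at countably many stopping times. The predictable set $\{V(\cdot,0)>0\}$ is then exhausted by predictable times. Define the random measure
$$\tilde V(ds)=\int V(s,y)\,\nu(ds,dy)+\sum_uV(u,0)(1-\bar\nu_u)\,\delta_u(ds).$$
It is a countable sum of predictable increasing processes. Under every $Q\in\mathcal U$, the compensator of the jumps of $Y$ is $\nu$. So (F4) gives, for predictable $K\ge0$,

$$E_Q\sum_sK_sV(s,\Delta Y_s)=E_Q\int K\,d\tilde V. \tag{15}$$

In particular, if $\tilde V$ is $R$-a.s. finite on bounded intervals, the compensated sum is universal. If the second group is absent, take $Y=0$ and $\nu=0$.

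*Step 2: Continuous part and small jumps.* Let $X^n\to X$, with $X^n$ elementary integrals of the first two groups. Each $\Delta X^n_s$ is a predictable function of $\Delta Y_s$. A subsequence converges locally uniformly $R$-a.s., so $\Delta X_s=U(s,\Delta Y_s)$ for a predictable function $U$. By (F4), under $R$,
$$X=N+M+B+C,\qquad C_t=\sum_{s\le t}\Delta X_s1_{\{|\Delta X_s|>1\}}.$$
Here $N$ is a continuous local martingale, $M$ is a purely discontinuous local martingale with $|\Delta M|\le2$, and $B$ is predictable of finite variation.

The continuous martingale part $N^n$ of $X^n$ is an elementary integral of the first group, so it is universal. Since $[N-N^n]\le[X-X^n]\to0$, we have $N^n\to N$ locally uniformly in probability, under $R$ and hence under all $Q\in\mathcal U$. Thus $N$ is universal.

The jump $\Delta M_s=\Delta X_s-\Delta C_s-\Delta B_s$ is a predictable function of $\Delta Y_s$. By Step 1, applied to positive and negative parts, the $R$-compensated sum of the jumps of $M$ of modulus greater than $\delta$ is universal. These processes have jumps bounded by $4$ and converge to $M$ as $\delta\to0$. By (F4), $M$ is universal.

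*Step 3: Large jumps.* Put $V=|U|1_{\{|U|>1\}}$. By (6) and (14), under $P_n$ the process $X$ is a σ-martingale plus a process of integrable variation. Hence $\sup_sK'_s|\Delta X_s|$ is $P_n$-integrable for some predictable $K'$ with values in $(0,1]$. Let $j_s$ be the number of jumps of $C$ strictly before $s$, and put $K^n_s=2^{-j_s}K'_s$. Then
$$E_{P_n}\sum_sK^n_sV(s,\Delta Y_s)<\infty.$$
Let $z^n$ be the density process of $P_n$ with respect to $R$. By (15) and (F4),
$$E_R\int z^n_-K^n\,d\tilde V=E_{P_n}\int K^n\,d\tilde V<\infty.$$
The events $\{dP_n/dR>0\}$ cover $\Omega$ up to an $R$-null set, and $\inf_tz^n_t>0$ a.s. on the $n$th of them. For sufficiently small $c_n>0$, the process
$$K=\sum_nc_n\min(z^n_-K^n,1)$$
therefore takes values in $(0,1]$, $R$-a.s., and satisfies $E_R\int K\,d\tilde V<\infty$. By Step 1, $K\cdot C$ is the sum of a universal process and a predictable process of finite variation.

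*Step 4: The drift vanishes.* By (14) and Steps 2 and 3, there is a single predictable process $B'$ of finite variation such that $(K1_\Gamma)\cdot G-B'$ is a σ-martingale under $P$ and under all $P_n$.

By (6), $B'-(K1_\Gamma)\cdot A^{P_n}$ is a σ-martingale under $P_n$. It is predictable and of finite variation, so it is zero. The total variation $v$ of $B'$ on $[0,\infty)$ thus satisfies $E_{P_n}v\le\varepsilon_n$. Consequently,
$$R(v>\delta)\le\|R-P_n\|+\varepsilon_n/\delta\to0.$$
Hence $B'=0$, $R$-a.s. and so $P$-a.s. Since $K>0$, the process $1_\Gamma\cdot G$ is a σ-martingale under $P$. ∎

**Lemma 3:** Let $\rho$ be a PM on a measurable space, and let $y,z,f$ be measurable maps on it, with $f$ taking values in $\mathbb R^d$. Suppose that the law of $(y,z)$ under $\rho$ is dominated by a product of two PMs. Let $\gamma$ be a limit in $\rho$-probability of functions $a(y)+b(z)+\langle\theta,f\rangle$ with measurable real $a,b$. Consider the PMs $\kappa\ll\rho$ under which $y,z$ have given laws $\alpha,\beta$, the function $f$ has mean zero, and $\gamma^-$ is integrable. Then $\int\gamma\,d\kappa\in(-\infty,\infty]$ is the same for all these $\kappa$.

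*Proof:* We first show that the sums $a(y)+b(z)$ form a closed subspace of $L^0(\rho)$. Suppose that $a_n(y)+b_n(z)$ converges $\rho$-a.s., and let $E$ be the set of pairs $(y,z)$ where it has a finite limit. Call $y,y'$ equivalent if $a_n(y)-a_n(y')$ has a finite limit. The equivalence classes are measurable, and each nonempty section $\{y:(y,z)\in E\}$ is a class.

Only countably many classes $C_j$ have positive measure under the first factor of the dominating product. Pick $y_j\in C_j$ and put $C'_j=\{z:(y_j,z)\in E\}$. These sets are disjoint. By Fubini's theorem, $E\setminus\bigcup_jC_j\times C_j'$ is null for the product. The limit therefore equals $a(y)+b(z)$, $\rho$-a.s., where
$$a=\lim_n\,(a_n-a_n(y_j))\ \text{ on }C_j,\qquad b=\lim_n\,(b_n+a_n(y_j))\ \text{ on }C'_j,$$
and both functions are zero elsewhere.

Adding a finite-dimensional space to a closed subspace preserves closedness. Hence $\gamma=a(y)+b(z)+\langle\theta,f\rangle$, $\rho$-a.s., for some $a,b,\theta$.

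Let $a^{(l)},b^{(l)}$ be the truncations of $a,b$ to $[-l,l]$. Then $a^{(l)}+b^{(l)}=\int_{-b}^a1_{[-l,l]}(s)\,ds$, so its positive and negative parts increase to those of $a+b$. For $\kappa$ as in the statement, $(a+b)^-$ is integrable, and monotone convergence gives
$$\int\gamma\,d\kappa=\lim_{l\to\infty}\Big(\int a^{(l)}d\alpha+\int b^{(l)}d\beta\Big).$$
The right-hand side does not depend on $\kappa$. ∎

*Proof of Proposition 2 ii):* The jump $\Delta G_t$ is an $R$-a.s. limit of jumps of elementary integrals. Also, $R_t(h,\cdot)\ll\mu_t(h,\cdot)$ for $R$-a.e. history $h$. Thus, for $R$-a.e. $h$, Lemma 3 applies to $\rho=R_t(h,\cdot)$ and $\gamma=\Delta G_t(h,\cdot)$.

For $P$-a.e. $h$, the PM $\kappa=P_t(h,\cdot)$ meets the conditions of that lemma, because $P\ll R$ and $(\Delta G_t)^-\le G_t^-+|G_{t-1}|$. Write $\pi(h)=\int\gamma\,dP_t(h,\cdot)$.

Fix $\delta>0$. By (6), there is a measurable set $B_n$ of histories, with $P_n(B_n)\ge1-\varepsilon_n/\delta$, on which the transition law of $P_n$ also meets the conditions of Lemma 3 and gives $\gamma$ a mean in $[0,\delta]$. By that lemma, $0\le\pi\le\delta$ on $B_n$, $P$-a.s. Since $R(B_n)\to1$ and $P\ll R$, we have $P(B_n)\to1$. As $\delta$ was arbitrary, $\pi=0$, $P$-a.s. ∎

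## APPENDIX B

The following known facts are used above. All semimartingales here start at zero, and all integrands are predictable.

**(F1)** ([15], [19].) The functional
$$\|X\|_Q=\sum_{j\ge1}2^{-j}\sup_{|K|\le1}E_Q\Big[1\wedge\sup_{t\le j}|(K\cdot X)_t|\Big]$$
makes the $Q$-semimartingales a complete metric linear space. Convergence persists under $P\ll Q$. It implies that the quadratic variations of the differences tend to zero in probability. If uniformly bounded $K_n$ converge pointwise to $K$, then $K_n\cdot X\to K\cdot X$.

**(F2)** (Burkholder's inequality [6], [14].) There is a universal constant $c_0$ such that $\delta P(\sup_t|(K\cdot X)_t|>\delta)\le c_0E_P|X_\infty|$ for every uniformly integrable $P$-martingale $X$ and $|K|\le1$.

**(F3)** ([2], [13], [16].) The σ-martingales form a linear space that contains the local martingales and is stable under bounded integrands. A multiplier $K$ can be replaced by any smaller positive one. If $1_\Gamma\cdot X$ is a σ-martingale for every cell of a countable predictable partition, so is $X$. A σ-martingale bounded below by an integrable function is a local martingale. It is then a supermartingale with an integrable limit, and $X_t\ge E[X_\infty\mid\mathcal F_t]$. A σ-martingale with integrable maximal function is a uniformly integrable martingale.

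**(F4)** ([14], [16, Chs. I, II].)

- A semimartingale with jumps bounded by $1$ is the sum of a continuous local martingale, a purely discontinuous one with jumps bounded by $2$, and a predictable process of finite variation.
- A purely discontinuous local martingale with bounded jumps is the limit, locally uniformly in probability as $\delta\to0$, of the compensated sums of its jumps of modulus greater than $\delta$.
- Limits in this sense of local martingales with uniformly bounded jumps are local martingales.
- A predictable process of finite variation is locally bounded, and it vanishes if it is a local martingale.
- If $P\ll Q$ has density process $z$ and $A$ is predictable increasing, then $E_PA_\infty=E_Q\int z_-\,dA$.
- A predictable subset of countably many graphs of stopping times is exhausted by predictable times.
- If $\nu$ is the $Q$-compensator of the jumps of $Y$, then $Q(\Delta Y_\tau\ne0\mid\mathcal F_{\tau-})=\bar\nu_\tau$ on $\{\tau<\infty\}$ for predictable $\tau$.

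**(F5)** ([8], quoted in [9, Appendix D].) The convex core of a finite measure $\mu$ on $\mathbb R^d$ is the set of means of PMs dominated by $\mu$. Each of its points is the mean of a PM with bounded density. For a face $F$, the restriction of $\mu$ to $\mathrm{cl}(F)$ has convex core $F$, and every $P\ll\mu$ with mean in $F$ is carried by $\mathrm{cl}(F)$.

## REFERENCES

[1] F. Delbaen and W. Schachermayer, "The fundamental theorem of asset pricing for unbounded stochastic processes," *Math. Ann.*, vol. 312, 1998 (reprinted in [13]).

[2] J.-P. Ansel and C. Stricker, "Couverture des actifs contingents et prix maximum," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 30, 1994.

[3] S. Biagini and A. Černý, "Convex duality and Orlicz spaces in expected utility maximization," *Math. Finance*, vol. 30, 2020.

[4] S. Biagini and M. Frittelli, "The supermartingale property of the optimal wealth process for general semimartingales," *Finance Stoch.*, vol. 11, 2007.

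[5] J. M. Borwein and A. S. Lewis, "Decomposition of multivariate functions," *Canad. J. Math.*, vol. 44, 1992.

[6] D. L. Burkholder, "Martingale transforms," *Ann. Math. Statist.*, vol. 37, 1966.

[7] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, 1975.

[8] I. Csiszár and F. Matúš, "Convex cores of measures on $\mathbb R^d$," *Studia Sci. Math. Hungar.*, vol. 38, 2001.

[9] I. Csiszár and F. Matúš, "Information projections revisited," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[10] I. Csiszár and F. Matúš, "Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities," *Kybernetika*, vol. 48, 2012.

[11] M. De Donno and M. Pratelli, "Stochastic integration with respect to a sequence of semimartingales," *Séminaire de Probabilités XXXIX*, 2006.

[12] F. Delbaen, P. Grandits, T. Rheinländer, D. Samperi, M. Schweizer, and C. Stricker, "Exponential hedging and entropic penalties," *Math. Finance*, vol. 12, 2002.

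[13] F. Delbaen and W. Schachermayer, *The Mathematics of Arbitrage*. Springer, 2006.

[14] C. Dellacherie and P.-A. Meyer, *Probabilities and Potential B*. North-Holland, 1982.

[15] M. Émery, "Une topologie sur l'espace des semimartingales," *Séminaire de Probabilités XIII*, 1979.

[16] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[17] Yu. Kabanov and C. Stricker, "On the optimal portfolio for the exponential utility maximization: Remarks to the six-author paper," *Math. Finance*, vol. 12, 2002.

[18] C. Léonard, "Entropic projections and dominating points," *ESAIM Probab. Stat.*, vol. 14, 2010.

[19] J. Mémin, "Espaces de semi martingales et changement de probabilité," *Z. Wahrsch. Verw. Gebiete*, vol. 52, 1980.

[20] M. Nutz, *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University, 2021.

[21] L. Rüschendorf and W. Thomsen, "Note on the Schrödinger equation and I-projections," *Statist. Probab. Lett.*, vol. 17, 1993.

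[22] G. Simons, "An unexpected expectation," *Ann. Probab.*, vol. 5, 1977.

[23] F. Topsøe, "Information theoretical optimization techniques," *Kybernetika*, vol. 15, 1979.

[24] S. Weis, "Information topologies on non-commutative state spaces," *J. Convex Anal.*, vol. 21, 2014.

[25] B. D. Ziebart, J. A. Bagnell, and A. K. Dey, "The principle of maximum causal entropy for estimating interacting processes," *IEEE Trans. Inform. Theory*, vol. 59, 2013.
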